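\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\title{Optimal Solutions for the Shifting Checkers Puzzle with $k$ Vacancies\\ and at Least $400k$ Checkers of Each Color}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the game of shifting the checkers when the $n$ black and $m$ white checkers are separated by $k$ vacant positions. For $k=1$ the minimum number of moves is known to be $nm+n+m$. We prove that for every $k$ the minimum is $nm+\lfloor (k+1)(n+m)/2\rfloor$, provided that $n,m\ge 400k$, and we generate an optimal solution in constant time per move. A condition of this order is necessary: for every $k\ge2$ the formula fails when $m=k$ and $n\ge 24k$. We also give upper and lower bounds that hold for all $n$, $m$ and $k$.
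\end{abstract}

\section{Introduction}

A good solution of a puzzle is often much easier to find than a proof that nothing is shorter. For some classical puzzles the proof is simple only because the board is so crowded that the player has almost no choice. A little more room can turn such a puzzle into a real optimization problem.

The game of shifting the checkers, also known as the frogs and toads puzzle, is an example. We write $b$ for a black checker, $w$ for a white checker and $O$ for a vacancy. Let $n,m,k\ge1$. On a row of positions numbered $1,\dots,n+m+k$, the player must transform the state
$$b^nO^kw^m\qquad\text{into the state}\qquad w^mO^kb^n.$$
In one move a checker either \emph{slides} to a neighboring vacant position, or \emph{jumps} over one neighboring checker to a vacant position just beyond it. Checkers may move in both directions and may jump over either color. Let $T(n,m,k)$ be the minimum number of moves. Reflecting the board and exchanging the colors shows that it is symmetric in $n$ and $m$.

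The game with one vacancy goes back to the nineteenth century [4,5]. Bradley and Thomas [3] proved that $T(n,n,1)=n^2+2n$. The main theorem of Wang, Wang, Wu and Zhu [8] is that $T(n,m,1)=nm+n+m$, with an optimal solution generated in time linear in its length. They also count the optimal solutions. We know of no earlier determination of $T(n,m,k)$ for $k\ge2$. The one-color problem of transporting checkers across an open board is studied in [1,2,7].

Our main result is that
\begin{equation}\label{main}
T(n,m,k)=nm+\left\lfloor\frac{(k+1)(n+m)}{2}\right\rfloor\qquad\text{if $k=1$ or $\min(n,m)\ge400k$.}
\end{equation}
Without jumps over the same color, at least $nm+k(n+m)$ moves would be needed. So these jumps, which save nothing for $k=1$, are essential for $k\ge2$. When one color has few checkers they can save even more than (\ref{main}) suggests. For no $k\ge2$ can the bound $400k$ be replaced by $k$. We do not find the best constant, and outside the range of (\ref{main}) we obtain bounds only.

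Several of our tools have precedents. Lemma~\ref{count} is the count of inversions and vacant inversions of [8], or equivalently the weight count of [3], for $k$ vacancies. Watching the game from a single checker is an idea of [3]. Classifying pieces by the parity of their position is standard in jumping games [2,7], and the invariants of jumps on a line are studied in [6]. Our constructions are built from the classical solution and the leapfrogging pair of [1].

Section 2 reduces the problem to counting slides and backward moves. Section 3 gives the construction, and Section 4 proves the matching lower bound. Section 5 treats boards with many vacancies, and Section 6 lists some open questions.

\section{Counting the Moves}

Put $N=n+m$. A move exchanges a checker with a vacancy, and we follow every checker and every vacancy individually. A jump is a \emph{crossing} if its two checkers have different colors, and an \emph{overtaking} otherwise.

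An \emph{inversion} is a pair consisting of a black checker and a white checker to its right. The \emph{depth} of a vacancy is the number of white checkers on its left plus the number of black checkers on its right. In a solution the number of inversions goes from $nm$ to $0$, and every depth goes from $0$ to $N$. The \emph{lane} of a checker or vacancy $x$ in position $p$ is $\lambda(x)=(-1)^p$. A move affects only the depth of the vacancy that it uses, as shown in Table 1. The two checkers in a jump always lie in different lanes.

\begin{table}[h]
\caption{The three kinds of moves}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
\textit{Move} & \textit{Inversions} & \textit{Depth} & \textit{Lanes of the mover and the vacancy}\\\hline
slide & $0$ & $\pm1$ & both change\\\hline
overtaking & $0$ & $\pm2$ & unchanged\\\hline
crossing & $\pm1$ & $0$ & unchanged\\\hline
\end{tabular}
\end{center}
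\end{table}

For a given solution, let $S_b$ and $S_w$ be the numbers of black and white slides, and let $S=S_b+S_w$. Let $I$ be the number of overtakings, $F$ the number of crossings that create an inversion, and $R$ the sum of all decreases of depth. The \emph{excess} of a solution with $T$ moves is $2T-2nm-kN$. A move is \emph{forward} if it takes a black checker to the right or a white checker to the left.

\begin{lemma}\label{count}
Every solution satisfies $2I+S=kN+2R$, and its excess is $S+2R+4F$. If all moves are forward, the excess is $S$.
\end{lemma}
\begin{pf}
The increases of depth add up to $kN+R$ and the decreases to $R$, which gives the first identity. There are $nm+2F$ crossings, so $2T=2nm+4F+2I+2S=2nm+kN+S+2R+4F$. Forward moves contribute to neither $R$ nor $F$.
\end{pf}

The overtakings can also be counted locally.

\begin{lemma}\label{window}
Let $J$ be a finite union of closed intervals, of total length $|J|$. In any solution, at most $k|J|/2+R$ overtakings move the depth of their vacancy along a segment contained in $J$.
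\end{lemma}
\begin{pf}
The depth of each vacancy traverses each interval $[y-1,y]$, $1\le y\le N$, once more upward than downward. Hence the intervals of this form inside $J$ are traversed at most $k|J|+2R$ times in all. Each of the overtakings accounts for two traversals.
\end{pf}

Depth gives a short proof of the known lower bound for one vacancy.

\begin{lemma}\label{one}
$T(n,m,1)\ge nm+N$.
\end{lemma}
\begin{pf}
Let $1\le i\le n$ and $1\le j\le m$. At some moment the current $i$th black checker from the right crosses the current $j$th white checker from the left, and the vacancy then has depth $i+j-1$. So the depth takes all the values $0,\dots,N$. This needs $N$ moves besides the crossings.
\end{pf}

We next follow one checker. Its \emph{rank} is one plus the number of checkers, of either color, on its left. Consider a slide after which the vacancy used lies in lane $\varepsilon$. The \emph{effect} of this slide on a checker $x$ is
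$$u(x)=\begin{cases}\varepsilon\lambda(x)&\text{if $x$ is to the right of the sliding checker,}\\ -\varepsilon\lambda(x)&\text{if $x$ is to the left of the sliding checker,}\\ 0&\text{if $x$ is the sliding checker.}\end{cases}$$

\begin{lemma}\label{track}
Suppose that a checker $x$ slides $s$ times in a solution, and let $D(x)$ be its initial rank minus its final rank. Then
$$D(x)\le 1+ks+\sum_{\text{slides}}u(x).$$
Moreover, at a time when $S'$ slides have been made in all, the rank of $x$ has dropped by at most $k+ks+S'$.
\end{lemma}
\begin{pf}
Let $H_l$ and $H_r$ be the sums of the lanes of the vacancies to the left and to the right of $x$, and put $X=\lambda(x)(H_l-H_r)/2$. We always have $|X|\le k/2$. In the initial and final states the vacancies are consecutive, so there $|X|\le1/2$.

If $x$ jumps to the right, a vacancy in lane $\lambda(x)$ passes from its right to its left. If a checker jumps leftward over $x$, a vacancy in lane $-\lambda(x)$ passes from its left to its right. In both cases $X$ and the rank of $x$ increase by $1$. The reverse jumps decrease both by $1$, and all other jumps change neither. Slides do not change ranks. Thus the drop in rank up to time $t$ equals $X(0)-X(t)$ plus the sum of the changes of $X$ at the slides made so far. A slide of another checker changes $X$ by $u(x)$, and a slide of $x$ changes it by at most $k$.
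\end{pf}

The sum of $D(x)$ over the white checkers is $nm$. Lemma~\ref{track} therefore gives $nm\le m+mS_b+(m+k-1)S_w$. Together with Lemma~\ref{count}, this yields our first lower bound.

\begin{theo}\label{general}
For all $n,m,k\ge1$, every solution has excess at least $m(n-1)/(m+k-1)$.
\end{theo}

\section{A Construction in Linear Time}

In this section $n\ge m$, and all moves are forward. The vacancies are numbered $1,\dots,k$ from the left. A vacancy is in \emph{gap} $g$ if it has $g$ checkers on its left. The \emph{word} of a state is obtained by deleting the vacancies.

\subsection{Walks and rounds}

A vacancy can \emph{walk} to the left past $t$ consecutive black checkers, or to the right past $t$ consecutive white checkers. This takes $\lfloor t/2\rfloor$ overtakings, and one slide if $t$ is odd. A vacancy can also \emph{sweep} an alternating block, in either direction, by crossings alone:
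$$O(bw)^r\to(wb)^rO,\qquad (bw)^rO\to O(wb)^r.$$
For $0\le y\le N$ put $r_y=\min(y,m,N-y)$ and
$$U_y=\begin{cases}b^{n-y}&y\le n,\\ w^{y-n}&y\ge n,\end{cases}\qquad\qquad V_y=\begin{cases}w^{m-y}&y\le m,\\ b^{y-m}&y\ge m.\end{cases}$$
\emph{Round} $y$ is a sweep that changes the word $U_y(bw)^{r_y}V_y$ into $U_y(wb)^{r_y}V_y$. Its left end is gap $|n-y|$ and its right end is gap $N-|m-y|$. Rounds $0$ and $N$ are empty, and their words are $b^nw^m$ and $w^mb^n$.

\begin{lemma}\label{round}
For $0\le y<N$, the word after round $y$ is the word before round $y+1$. One forward slide takes a vacancy from either end of round $y$ to the same end of round $y+1$.
\end{lemma}
\begin{pf}
For $y<m$, for $m\le y<n$ and for $y\ge n$, the first claim reads
\begin{align*}
b^{n-y}(wb)^yw^{m-y}&=b^{n-y-1}(bw)^{y+1}w^{m-y-1},\\
b^{n-y}(wb)^mb^{y-m}&=b^{n-y-1}(bw)^{m}b^{y-m+1},\\
w^{y-n}(wb)^{N-y}b^{y-m}&=w^{y-n+1}(bw)^{N-y-1}b^{y-m+1}.
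\end{align*}
In each line, each end moves either left past one $b$ or right past one $w$.
\end{pf}

So one vacancy can \emph{shuttle} through consecutive rounds, in alternating directions, with one slide between two rounds. Shuttling through rounds $0,\dots,N$, starting in either direction, is the classical solution [3,8]. It has $N$ slides.

\subsection{The algorithm for several vacancies}

Assume that $m\ge k$. We let each extra vacancy perform one early round and one late round. In between, it waits at the left end of the board.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\begin{tabbing}
\quad\=Stage 1:\quad\=\qquad\=\kill
{\bf Algorithm} {\sc Shift}$(n,m,k)$\\
\>$M\gets$ the least odd integer with $M\ge N$\\
\>Stage 1:\>{\bf for} $j\gets k$ {\bf downto} $1$: vacancy $j$ walks right past $j$ checkers\\
\>Stage 2:\>{\bf for} $j\gets 1$ {\bf to} $k-1$:\\
\>\>\>vacancy $j$ performs round $j$ leftward\\
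\>\>\>vacancy $j$ walks left past $n-j$ checkers\\
\>Stage 3:\>vacancy $k$ shuttles through rounds $k,\dots,M-k$, starting leftward\\
\>Stage 4:\>{\bf for} $j\gets k-1$ {\bf downto} $1$:\\
\>\>\>vacancy $j$ walks right past $M-j-n$ checkers\\
\>\>\>vacancy $j$ performs round $M-j$ rightward\\
\>Stage 5:\>{\bf for} $j\gets 1$ {\bf to} $k$: vacancy $j$ walks left past $N-M+j$ checkers
\end{tabbing}
\end{minipage}}
\end{center}

For example, for $n=m=k=2$ the algorithm plays the ten moves
\begin{align*}
bbOOww&\to bbOwwO\to bbwOwO\to bOwbwO\to ObwbwO\to ObwOwb\\
&\to OOwbwb\to OwObwb\to OwwbOb\to wwObOb\to wwOObb.
\end{align*}

\begin{lemma}\label{alg}
For $n\ge m\ge k$, the algorithm solves the game. It makes $N-1$ slides if $(k+1)N$ is odd, and $N$ slides otherwise.
\end{lemma}
\begin{pf}
Stage 1 puts vacancy $j$ in gap $n+j$, the right end of round $j$. In Stage 2, vacancy $j$ performs this round and walks past $U_j=b^{n-j}$ to gap $0$. Nothing is in its way, since the earlier vacancies are in gap $0$ and the later ones are on its right.

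Stage 3 has $M-2k+1$ rounds, a positive even number. So it ends at the right end of round $M-k$. For $j\le k$ we have $M-j\ge n$. Hence $U_{M-j}=w^{M-j-n}$, and the right end of round $M-j$ is gap $m+N-M+j$. In Stage 4, vacancy $j$ therefore walks past $U_{M-j}$, performs its round, and stops to the left of vacancy $j+1$. After round $M-1$ the word is $w^mb^n$, and Stage 5 collects the vacancies in gap $m$.

Stage 3 has $M-2k$ slides. The two walks of vacancy $j<k$ in Stages 2 and 4 have odd total length $M-2j$, so these stages have $k-1$ slides together. Stages 1 and 5 have $2\lceil k/2\rceil$ slides if $N$ is odd, and $k$ slides if $N$ is even. The total is $N-1+(k\bmod2)$ in the first case and $N$ in the second.
\end{pf}

Vacancy $j$ in gap $g$ occupies position $g+j$, so each move can be output in constant time. By Lemmas~\ref{count} and~\ref{alg} we obtain the following upper bound.

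\begin{theo}\label{upper}
For $n\ge m\ge k$, the algorithm {\sc Shift} solves the game in $nm+\lfloor(k+1)(n+m)/2\rfloor$ moves, using constant time per move.
\end{theo}

\section{The Optimality of the Construction}

We must show that every solution has excess at least $N-1$ when $n,m\ge400k$. Call a checker \emph{steady} if it never slides. A steady checker stays in one lane.

\subsection{A special class of solutions}

\begin{lemma}\label{easy}
If no two steady checkers of the same color lie in different lanes, then $S\ge N-1$.
\end{lemma}
\begin{pf}
A checker that slides visits both lanes, so some lane $\varepsilon$ is visited by every black checker. A black checker needs one slide if it starts outside $\varepsilon$, and one more if it ends outside $\varepsilon$. The black checkers start and end in consecutive positions, so $S_b\ge2\lfloor n/2\rfloor$. Likewise $S_w\ge2\lfloor m/2\rfloor$.

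Suppose that $S\le N-2$. Then $n$ and $m$ are odd, $S_b=n-1$ and $S_w=m-1$. Thus some black checker is steady. Its lane is $\varepsilon$, and equality forces this lane to contain the majority of the initial positions $1,\dots,n$. So this checker stays on odd positions. In the same way, using the final positions $1,\dots,m$, some white checker stays on odd positions. These two checkers can never cross, a contradiction.
\end{pf}

The remaining case is the difficult one, and the shorter solutions of Section 5 belong to it. The plan is as follows. If two steady black checkers lie in different lanes, we first show that in a short solution almost every white checker slides exactly once. These slides all take place between the two steady checkers. As a result, slides have little total effect on the white checkers until these have been sorted by their initial lanes. That sorting needs more overtakings than Lemma~\ref{window} allows.

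\subsection{The number of black slides}

\begin{lemma}\label{smooth}
Let $m\ge400k$. If some white checker slides exactly $s$ times in a solution, then
$$S_b+R+2F\ \ge\ n-1-0.08\,sm.$$
\end{lemma}
\begin{pf}
Let $x$ be this white checker. Say that a black checker has \emph{index} $i$ while it is the $i$th black checker from the right. Indices change only at black overtakings, each of which exchanges two consecutive indices.

For $1\le i\le n$, consider the first move after which $x$ has $i$ black checkers on its right. It is a crossing with a black checker $c_i$ of index $i$. Let $\sigma_i$ be the lane of $c_i$ at that moment. Since $x$ is then in lane $-\sigma_i$, there are at most $s$ \emph{breaks}, that is, values $i$ with $\sigma_i\ne\sigma_{i+1}$. A checker can occur again in $c_1,\dots,c_n$ only after it has crossed $x$ backward. Hence at most $F$ black checkers do not occur in this sequence.

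Put $\sigma_i=\sigma_1$ for $i<1$ and $\sigma_i=\sigma_n$ for $i>n$. Let $\ell=2h+1$ be the odd integer with $(m+1)/14\le\ell<(m+1)/14+2$, and define
$$\rho_i=\frac1\ell\sum_{t=-h}^{h}\sigma_{i+t}.$$
Since $\sum_i|\sigma_i-\sigma_{i+t}|\le2|t|s$, we have
\begin{equation}\label{r1}
\sum_i|\sigma_i-\rho_i|\le\frac{2sh(h+1)}{\ell}\le\frac{s\ell}2.
\end{equation}
Also $\sum_i|\rho_{i+1}-\rho_i|\le2s$. Twice the alternating sum of $\rho_1,\dots,\rho_n$ is a signed sum of $\rho_1$, $\rho_n$ and the consecutive differences. Therefore
\begin{equation}\label{r2}
\Bigl|\sum_{i=1}^n(-1)^i\rho_i\Bigr|\le1+s.
\end{equation}

For a black checker $c$, let $v(c)$ be the total variation, over the whole solution, of the value of $\rho$ at the current index of $c$. An overtaking that exchanges the indices $i$ and $i+1$ contributes $2|\rho_{i+1}-\rho_i|$ to $\sum_cv(c)$. The difference $|\rho_{i+1}-\rho_i|$ is at most $2/\ell$, and it vanishes unless $|i-i_0|\le h$ for some break $i_0$. In that case the depth of the vacancy used moves within $[i_0-h-1,\ i_0+h+1+m]$, an interval of length $\ell+m+1$. Lemma~\ref{window}, applied to the union of these intervals, gives
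\begin{equation}\label{r3}
\frac12\sum_cv(c)\le\frac2\ell\left(\frac{ks(\ell+m+1)}2+R\right)\le15ks+R.
\end{equation}

Suppose that $c$ starts with index $p$ in lane $\alpha$, and ends with index $q$ in lane $\beta$. Put $\theta(c)=1-(\alpha\rho_p+\beta\rho_q)/2$. Then $\theta(c)\le2$. The initial lanes alternate with the index, and so do the final lanes, so (\ref{r2}) gives $\sum_c\theta(c)\ge n-1-s$. If $c=c_i$, then $c$ visits lane $\sigma_i$, and its number of slides is at least
$$\frac{1-\alpha\sigma_i}2+\frac{1-\beta\sigma_i}2\ \ge\ \theta(c)-|\sigma_i-\rho_i|-\frac{|\rho_p-\rho_i|+|\rho_i-\rho_q|}2\ \ge\ \theta(c)-|\sigma_i-\rho_i|-\frac{v(c)}2.$$
We use this bound, with one choice of $i$, for each black checker that occurs in the sequence. For the others we use the trivial bound $\theta(c)-2$. Adding up and applying (\ref{r1}) and (\ref{r3}), we get
$$S_b\ge n-1-2F-R-s\left(1+\frac\ell2+15k\right).$$
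Finally, $1+\ell/2+15k\le2+(m+1)/28+15m/400\le0.08m$, because $m\ge400$.
\end{pf}

\subsection{The remaining solutions}

Let $\mu=\min(n,m)\ge400k$. Suppose, for a contradiction, that a solution satisfies
\begin{equation}\label{bad}
S+2R+4F\le N-2.
\end{equation}
By Lemma~\ref{easy}, two steady checkers of one color lie in different lanes. We do not assume $n\ge m$ here, so by symmetry we may take them to be black. We fix two such checkers and call them the \emph{guards}. Every white checker crosses both guards, so it slides at least once.

Divide the white checkers of the initial state into consecutive pairs from the left, omitting the last checker if $m$ is odd. Let $Z$ be the union of those pairs in which each checker slides exactly once. Put $z=|Z|$ and $d=m-z$.

\begin{lemma}\label{most}
We have $d+2R\le\min(0.16m,\,2n)$, $z\ge0.84m$ and $I\le kN/2$.
\end{lemma}
\begin{pf}
Let $s\ge1$ be the least number of slides of a white checker. Lemma~\ref{smooth} and (\ref{bad}) give
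$$S_w+R\le m-1+0.08sm.$$
As $S_w\ge sm$, this forces $s=1$. With $e=S_w-m$ we get $e+R\le0.08m-1$. Inequality (\ref{bad}) also gives $e+R\le n-2$ directly. At most $e$ white checkers slide more than once, so $d\le2e+1$. This proves the first two claims. Finally $2R\le m\le S$, so $2I\le kN$ by Lemma~\ref{count}.
\end{pf}

In any state, list the members of $Z$ from left to right, and let $g_1,\dots,g_z$ be the lanes in which they \emph{started}. Put
$$G(j)=g_1+\dots+g_j,\qquad \|G\|=\max_{0\le j\le z}|G(j)|.$$
We always have $G(0)=G(z)=0$, and in the initial state $\|G\|=1$.

\begin{lemma}\label{effect}
At every slide, $\bigl|\sum_{x\in Z}u(x)\bigr|\le4\|G\|$.
\end{lemma}
\begin{pf}
Let $x\in Z$ start in lane $g$. Before its slide, $x$ cannot cross the guard in lane $g$, so it is to the right of that guard. After its slide it cannot cross the guard in lane $-g$, so it is already to the left of that guard. This has three consequences. If $x$ is to the right of both guards, it is in lane $g$, and if it is to the left of both, it is in lane $-g$. If $x$ is between the guards, then $g$ is the lane of the left guard. And $x$ is between the guards when it slides.

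Now fix a slide. Let the members of $Z$ between the guards be those numbered $\alpha+1,\dots,\beta$, where $\alpha$ members are to the left of both guards. They all started in the same lane, so their total effect is at most $\beta-\alpha=|G(\beta)-G(\alpha)|$ in absolute value. Let $\gamma$ members of $Z$ be to the left of the sliding checker. Up to sign, the total effect on the other members is
$$\begin{cases}G(\alpha)+G(\beta)-2G(\gamma)&\text{if $\gamma\le\alpha$ or $\gamma\ge\beta$,}\\ G(\beta)-G(\alpha)&\text{if $\alpha<\gamma<\beta$.}\end{cases}$$
The claim follows, since $|G(\beta)+G(\alpha)|+|G(\beta)-G(\alpha)|\le2\|G\|$.
\end{pf}

\begin{lemma}\label{early}
Some state has $\|G\|>\mu/10$. Up to and including the first such state, every member of $Z$ has at most $3.25m$ black checkers on its right.
\end{lemma}
\begin{pf}
Let $\overline D$ be the average of $D(x)$ over $Z$. If $x$ is the $j_0$th white checker from the left at the start and the $j_1$th at the end, then $D(x)=n+j_0-j_1$. The sum over $Z$ of these places among the white checkers changes only at overtakings, and by at most $1$ at each. It also stays in an interval of length $zd$. Hence
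\begin{equation}\label{dbar}
\overline D\ge n-I/z\qquad\text{and}\qquad \overline D\ge n-d.
\end{equation}

By Lemmas~\ref{most} and~\ref{effect}, a slide made while $\|G\|\le\mu/10$ has average effect on $Z$ at most $0.4\mu/z\le0.48\mu/m$. Note that $S\le N$ and $\mu N\le2nm$. If $\|G\|$ never exceeded $\mu/10$, Lemma~\ref{track} would give
$$\overline D\le1+k+0.48\mu N/m\le0.005n+0.96n.$$
But $I/z\le kN/(1.68m)\le kn/(0.84\mu)\le0.003n$, so $\overline D\ge0.997n$ by (\ref{dbar}). This proves the first claim.

Let $S'$ slides be made before the first state with $\|G\|>\mu/10$. Each of them has average effect at most $0.48$, and every other slide has average effect at most $1$. By (\ref{dbar}), Lemma~\ref{track} and (\ref{bad}),
$$n-d\le1+k+S-0.52S'\le n+m+k-0.52S'.$$
So $S'\le(m+d+k)/0.52\le2.24m$. By the last part of Lemma~\ref{track}, up to that state the rank of any $x\in Z$ has dropped by at most $S'+2k\le2.25m$. If $x$ is currently the $j$th white checker and has $r$ black checkers on its right, the drop equals $r+j_0-j$. Hence $r\le3.25m$.
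\end{pf}

We can now derive the contradiction. Put $a=\lfloor\mu/10\rfloor$ and $P=\min(n,3.25m)$. In the first state with $\|G\|>\mu/10$, choose $j$ with $|G(j)|\ge a+1$. Consecutive values of $G$ differ by $1$. So every $i$ with $|i-j|<a$ lies between $0$ and $z$, and $G(i)$ differs from its initial value by at least $a-|i-j|$. These lower bounds add up to $a^2$.

The value $G(i)$ changes only when an overtaking exchanges the $i$th and $(i+1)$st members of $Z$, and then by at most $2$. Thus at least $a^2/2$ such overtakings with $|i-j|<a$ have been made by this time. Before and after each of them, the vacancy used has between $i-1$ and $i+1+d$ white checkers on its left. By Lemma~\ref{early} it has at most $P$ black checkers on its right. Its depth therefore moves within $[j-a,\ j+a+d+P]$. Lemma~\ref{most} gives $P+d+2R\le\min(3n,3.41m)\le3.41\mu$, and so Lemma~\ref{window} yields
$$a^2\le k(2a+d+P)+2R\le3.61k\mu\le\frac{3.61}{400}\mu^2=(0.095\mu)^2.$$
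But $a>0.1\mu-1>0.095\mu$, since $\mu\ge400$. Hence (\ref{bad}) is impossible.

Every solution therefore has excess at least $N-1$, that is, it has at least $nm+((k+1)N-1)/2$ moves. The number of moves is an integer. Combining this with Theorem~\ref{upper}, and with Lemma~\ref{one} for $k=1$, we have proved the main theorem.

\begin{theo}\label{exact}
Let $n,m,k\ge1$, and suppose that $k=1$ or $\min(n,m)\ge400k$. Then
$$T(n,m,k)=nm+\left\lfloor\frac{(k+1)(n+m)}2\right\rfloor.$$
An optimal solution is generated in constant time per move by {\sc Shift}, or by its mirror image if $n<m$.
\end{theo}

\section{The Game with Many Vacancies}

In this section $n\ge m$ again, and all moves are forward. Let $E(n,m,k)=2T(n,m,k)-2nm-kN$ be the least excess. For any $k$, we may walk vacancies $1,\dots,k-1$ to gap $0$, shuttle vacancy $k$ through all the rounds, and walk the others to gap $m$. This shows that
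\begin{equation}\label{simple}
E(n,m,k)\le N+2k.
\end{equation}
With enough vacancies, the white checkers can travel more cheaply as a group. Put
$$K_m=w(bw)^{m-1},\qquad L_r=O(bO)^{r-1}.$$

\begin{lemma}\label{pass}
For $r\ge m$, the block $L_rK_m$ can be changed into $K_m(bO)^{r-m}L_m$ with $m$ slides and some crossings.
\end{lemma}
\begin{pf}
In $(Ob)^{r-1}Ow(bw)^{m-1}$, make the slide $Ow\to wO$. Let this vacancy sweep to the right, and let this white checker make $r-1$ jumps to the left. The result is $w(bO)^{r-1}(wb)^{m-1}O$. For $m=1$ we are done. For $m>1$ the result equals $wb\,L_{r-1}K_{m-1}\,bO$, and we apply induction.
\end{pf}

\begin{lemma}\label{cycle}
The block $b^pLK_m$ can be changed into $LK_mb^p$ with $c$ slides and some jumps in each of the following cases:
\begin{enumerate}
\item[(a)] $k=m$, $L=L_k$, $p=2k-1$ and $c=k$;
\item[(b)] $k\ge2m$, $L=L_mL_{k-m}$, $p=2k-2$ and $c=4m$.
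\end{enumerate}
\end{lemma}
\begin{pf}
(a) Lemma~\ref{pass} gives $b^pK_mL_k$ with $k$ slides. Then, for $j=1,\dots,k$, vacancy $j$ walks left to $K_m$, makes the sweep $bK_mO\to OK_mb$, and walks left past $2(k-j)$ more black checkers. Its first walk has length $2(j-1)$, because each earlier sweep has put one more black checker to the right of $K_m$. All these walks are even and need no slides. Consecutive vacancies end with one black checker between them, so the result is $L_kK_mb^p$.

(b) Two applications of Lemma~\ref{pass} give $b^pK_mL_m(bO)^{k-2m}L_m=b^pK_mL_{k-m}L_m$ with $2m$ slides. Continue as in (a), with two differences. For $j>k-m$ the first walk has length $2(j-1)-1$. For $j\le m$ we shorten the second walk to $2(k-j)-1$, so that vacancies $m$ and $m+1$ end next to each other. The $2m$ odd walks need $2m$ slides.
\end{pf}

\begin{lemma}\label{periodic}
In both cases of Lemma~\ref{cycle}, $E(n,m,k)\le cn/p+8k$.
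\end{lemma}
\begin{pf}
In both cases $m\le k$. If $n<m+k$, the claim follows from (\ref{simple}). Otherwise we first reach the state $b\cdots bLK_m$. To do so, walk vacancies $1,\dots,k-1$ to their gaps in this state, which are at most $n-m+1$. Then shuttle vacancy $k$ through rounds $0,\dots,m-1$, with the last round leftward.

Next apply Lemma~\ref{cycle} as often as possible, say $q\le n/p$ times. The word is now the word after round $y=m-1+qp$, and vacancy $k$ is at the left end of that round. It has $n-y\le(p-1)+(k-1)\le3k$ black checkers on its left. Walk the other vacancies to gap $0$, shuttle vacancy $k$ through the remaining rounds, and walk the others to gap $m$. Outside the $q$ cycles, the number of slides is at most $3(k-1)+(m-1)+(N-y)\le8k$.
\end{pf}

For $k\ge2m$ we have $cn/p=2nm/(k-1)\le4nm/(m+k-1)$. For smaller $k$ we use (\ref{simple}). If $k\le m$, then $N\le2n\le4nm/(m+k-1)$. If $m<k<2m$, then $N\le3nm/(m+k-1)+k$. Finally, if $m=k\ge2$ and $n\ge24k$, then Lemma~\ref{periodic} gives $E\le2n/3+8k\le n<N-1$. With Theorem~\ref{general}, these estimates give the following result.

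\begin{theo}\label{many}
For all $n\ge m\ge1$ and $k\ge1$,
$$\frac{(n-1)m}{2(m+k-1)}\ \le\ T(n,m,k)-nm-\frac{k(n+m)}2\ \le\ \frac{2nm}{m+k-1}+4k.$$
For $m=k$ the upper bound can be replaced by $kn/(4k-2)+4k$, which is within $O(k)$ of the lower bound. In particular, for $m=k\ge2$ and $n\ge24k$, the game can be solved in fewer than $nm+\lfloor(k+1)(n+m)/2\rfloor$ moves.
\end{theo}

\section{Concluding Remarks}

We have extended the formula $nm+n+m$, together with a linear time optimal algorithm, to any number $k$ of vacancies, provided that each color has at least $400k$ checkers. For all other parameters, Theorem~\ref{many} determines the least excess up to a factor $4$ and an additive $O(k)$.

Let $m_0(k)$ be the least integer such that the formula (\ref{main}) holds for all $n,m\ge m_0(k)$. Theorems~\ref{exact} and~\ref{many} show that $k<m_0(k)\le400k$ for $k\ge2$. We have not optimized the constant $400$, and the exact value of $m_0(k)$ is open. So are the exact minimum below this threshold and the number of optimal solutions for $k\ge2$.

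\end{document}
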